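\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thmprop}{Proposition}
\newtheorem{thmasmp}{Assumption}
\newtheorem{thmlem}{Lemma}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hg}{\hat{g}}
\newcommand{\hh}{\hat{h}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\title{Optimal Risk Bounds for Domain Adaptation\\ With Privileged Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
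\maketitle

\begin{abstract}
In domain adaptation by learning using privileged information (DALUPI), a learner sees $m$ source pairs $(W,Y)$ and $n$ target pairs $(X,W)$, and must predict $Y$ from $X$ in the target domain. The risk bound of Breitholtz, Matsson and Johansson has a target-sample term that decays as $n^{-1/2}$ and is proportional to the dimension of $W$, its squared diameter, and the squared Lipschitz constant of the label model. We determine the optimal rate. Under their hypotheses, the target-sample term is of order $(D/n)\log(e+na/D)$, where $D$ is the sum of the coordinatewise pseudo-dimensions of the model for $W$ and $a$ is its approximation error on the scale of the labels. The coefficient of $a$ is one, and a matching lower bound holds for all $a\le 1/10$ and $n\ge D$. The guarantee allows unbounded, metric-valued privileged information and label models that are not uniformly Lipschitz. For models with a linear output layer, the dimension of $W$ drops out too, at the price of squaring the logarithm. In the well-specified case, the minimax risk is of order $\sqrt{Vd/m}+D/n$, where $d$ is the pseudo-dimension of the label model and $V$ is the second moment of the density ratio. No method that uses only target labels or pseudo-labels has a comparable guarantee.
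\end{abstract}

\section{Introduction}

A diagnostic model built at one hospital may be used at another, whose images look nothing like the training images. If the second hospital supplies no diagnoses, something else must connect the two sites. Annotations can do so. A marked region of an X-ray may mean the same thing at both hospitals, even when the rest of the image does not. Annotations that are present during training and absent afterwards are called \emph{privileged information} (PI) \citep{vapnik2009}.

\citet{breitholtz2023} named this setting DALUPI and gave conditions under which the target risk is identified. They also analyzed a two-stage method, which learns a map $f$ from inputs to PI in the target domain, learns a map $g$ from PI to labels in the source domain, and predicts with $g\circ f$. Their bound charges the first map about $d_WBM^2\sqrt{d'\log(n)/n}$. Here $d_W$ is the dimension of the PI, $B$ bounds the loss, $M$ is the Lipschitz constant of $g$, and $d'$ is the pseudo-dimension of a coordinate of $f$. For image-valued PI and sharp label models, $d_W$, $B$ and $M$ are all large. This leads to our question: Which of these costs must every DALUPI learner pay?

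Our contributions are as follows.
\begin{itemize}
\item We prove a uniform, high-probability bound for all compositions $g\circ f$. Its remainder involves neither $B$ nor $M$, and for models with a linear output layer it does not involve $d_W$ (Section~\ref{sec:uniform}).
\item Our main result is a two-stage algorithm with the optimal rate (Section~\ref{sec:optimal}). It has the best possible coefficients on the approximation errors, and no logarithmic factor when these errors are small. It applies to unbounded PI in a metric space and uses only a pointwise bound on the slope of $g$.
\item We give matching lower bounds. We also exhibit problems where target PI gives risk $O(1/n)$, while equally many target labels leave a constant risk (Section~\ref{sec:lower}).
\end{itemize}

\section{Two-stage Learning Through Privileged Information}
\label{sec:setup}

Let $\cS$ and $\cT$ be the source and target distributions of an input $X\in\cX$, privileged information $W\in\cW$ and a label $Y\in[0,1]$. The learner has two independent i.i.d.\ samples, $(w_i,y_i)_{i=1}^m$ from $\cS$ and $(\tilde x_i,\tilde w_i)_{i=1}^n$ from $\cT$. Source inputs may also be available, but our algorithms do not use them. The goal is a predictor $h$ with small target risk $R_\cT(h)=\E_\cT(h(X)-Y)^2$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

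\begin{thmasmp}[Covariate shift and overlap in $W$]\label{asmp:shift}
We have $\cT(Y\mid w)=\cS(Y\mid w)$. The density ratio $\rho=d\cT_W/d\cS_W$ exists, is known, and satisfies $\E_\cS\rho(W)^2\le V$.
\end{thmasmp}

We let the PI consist of $k$ blocks. That is, $\cW$ is a subset of a product $\cW_1\times\dots\times\cW_k$ of separable metric spaces, with $\dist(w,w')^2=\sum_j\dist_j(w,w')^2$, where $\dist_j$ is the distance between the $j$th components. The PI model $\cF$ is a class of maps $f=(f_1,\dots,f_k)$ from $\cX$ to this product. The label model $\cG$ is a class of maps $g:\cW\to[0,1]$ of pseudo-dimension at most $d$, where $d\ge1$. The pseudo-dimension of a class of real functions $\phi$ is the VC dimension of the sets $\{(z,r):\phi(z)>r\}$. It is unchanged if $>$ is replaced by $\ge$.

\begin{thmasmp}[Complexity of the PI model]\label{asmp:complexity}
There are integers $d_1,\dots,d_k\ge1$, with sum $D$, for which one of the following holds.
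\begin{itemize}
\item[\textup{(M)}] \emph{Metric blocks.} For each $j$, the class $\{(x,w)\mapsto\dist_j(f(x),w):f\in\cF\}$ has pseudo-dimension at most $d_j$.
\item[\textup{(E)}] \emph{Euclidean blocks.} Each $\cW_j$ is a Euclidean space, of any dimension. For every $v\in\cW_j$, the class $\{x\mapsto\langle v,f_j(x)\rangle:f\in\cF\}$ has pseudo-dimension at most $d_j$.
\end{itemize}
\end{thmasmp}

\citet{breitholtz2023} take $\cW\subseteq\bbR^{d_W}$ and treat each coordinate of $\cF$ as a class of pseudo-dimension $d'$. This is case (M) with $k=d_W$ and $D=10d_Wd'$, by Lemma~\ref{lem:sketch}. Suppose in addition that $\cF$ is closed under rotations of its output, as is a network whose last layer is an arbitrary linear map. Then every direction has the pseudo-dimension of a coordinate, and case (E) holds with $k=1$ and $D=d'$.

We take $\cF$ and $\cG$ to be countable classes of measurable maps. By bounded convergence, the results extend to classes whose members are pointwise limits of sequences from a fixed countable subclass. Define
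\begin{align*}
R^Y_\cT(g)&=\E_\cT(g(W)-Y)^2, & \hat R^{Y,\rho}_\cS(g)&=\frac1m\sum_{i=1}^m\rho(w_i)(g(w_i)-y_i)^2, & A_Y&=\inf_{g\in\cG}R^Y_\cT(g),\\
R^W_\cT(f)&=\E_\cT\dist(f(X),W)^2, & \hat R^W_\cT(f)&=\frac1n\sum_{i=1}^n\dist(f(\tilde x_i),\tilde w_i)^2, & A_W&=\inf_{f\in\cF}R^W_\cT(f).
\end{align*}
For any $h$ and $g$, Minkowski's inequality gives
\begin{equation}\label{eq:split}
\sqrt{R_\cT(h)}\le\sqrt{R^Y_\cT(g)}+\sqrt{\E_\cT(h(X)-g(W))^2}.
\end{equation}
Standard tools handle the first term, and our work concerns the second. We do not assume that $W$ is bounded, that $Y\perp X\mid W$, or that any variable is a deterministic function of another.

For reference, Proposition~2 of \citet{breitholtz2023}, in the explicit form of their appendix, reads
\begin{equation}\label{eq:old}
\begin{aligned}
\frac{R_\cT(g\circ f)}2\le{}&\hat R^{Y,\rho}_\cS(g)+M^2\hat R^W_\cT(f)
+2^{5/4}\sqrt V\left(\frac{d\log\frac{2me}d+\log\frac4\delta}m\right)^{3/8}\\
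&+d_WBM^2\left(\sqrt{\frac{2d'\log\frac{en}{d'}}n}+\sqrt{\frac{\log\frac{d_W}\delta}{2n}}\right).
\end{aligned}
\end{equation}
It is stated with probability $1-\delta$, for $M$-Lipschitz $\cG$, losses bounded by $B$, and deterministic $W$ and $Y$.

\subsection{Composed Hypotheses and Their Risk}
\label{sec:uniform}

We begin with a bound of the same kind as Equation~\ref{eq:old}. It holds however $f$ and $g$ were trained.

\begin{thmprop}\label{prop:uniform}
Let Assumptions~\ref{asmp:shift} and \ref{asmp:complexity} hold. Suppose that every $f\in\cF$ takes values in $\cW$ and every $g\in\cG$ is $M$-Lipschitz. For $\delta\in(0,1)$, put
\[
\epsilon_\cS=\sqrt{\frac{V(d+\log\frac2\delta)}m},\qquad
\epsilon_\cT=\frac{\sum_jd_j\log(e+n/d_j)+k\log\frac2\delta}n .
\]
With probability at least $1-\delta$, for all $f\in\cF$ and $g\in\cG$,
\[
\sqrt{R_\cT(g\circ f)}\le\sqrt{\hat R^{Y,\rho}_\cS(g)+C\epsilon_\cS}+M\sqrt{\hat R^W_\cT(f)}+C\sqrt{\epsilon_\cT}.
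\]
\end{thmprop}

\begin{proofsketch}
Labels are bounded, so only the truncated distance $\min\{1,M\dist(f(X),W)\}$ matters. We write squared distances as integrals over thresholds and, in case (E), over Gaussian directions. For each threshold and direction, a VC relative deviation bound applies. We average these bounds, so no union bound over directions is needed. The full proof is in Appendix~\ref{app:uniform}.
\end{proofsketch}

Squaring gives
\[
\frac{R_\cT(g\circ f)}2\le\hat R^{Y,\rho}_\cS(g)+M^2\hat R^W_\cT(f)+C\Big(\epsilon_\cS+M\sqrt{\hat R^W_\cT(f)\,\epsilon_\cT}+\epsilon_\cT\Big).
\]
Suppose that $M^2B\ge1$ and $\epsilon_\cT\le1$. Under the hypotheses of Equation~\ref{eq:old}, the target term is then smaller than the one there by a factor of order at least $M\sqrt{Bd_W}$. It decays as $\log(n)/n$ when $f$ fits the sample. If $M^2B<1$, each $g$ varies by at most $b=M\sqrt B$, and applying the target part of the proof to $(g-\inf g)/b$ replaces $\epsilon_\cT$ by $b^2\epsilon_\cT$.

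\subsection{An Optimal Two-stage Algorithm}
\label{sec:optimal}

Proposition~\ref{prop:uniform} still has a logarithm in the well-specified case and a term of order $n^{-1/2}$ otherwise. We remove both by predicting $g(W)$ without committing to a single estimate of $W$.

Call a measurable function $M_g:\cW\to[0,\infty)$ a \emph{slope bound} for $g$ if
\[
|g(w)-g(w')|\le M_g(w)\dist(w,w')\qquad\text{for all }w,w'\in\cW.
\]
It need not be bounded. Put $(\kappa,\tau)=(1,1)$ in case (M) and $(\kappa,\tau)=(2,2\log(16n))$ in case (E), and define
\[
a(g)=\inf_{f\in\cF}\ \sum_{j=1}^k\E_\cT\min\big\{\tau,\ M_g(W)^2\dist_j(f(X),W)^2\big\}.
\]
If $g$ is $M$-Lipschitz, the choice $M_g\equiv M$ gives $a(g)\le M^2A_W$.

\begin{thmprop}[Main result]\label{prop:main}
Let Assumption~\ref{asmp:complexity} hold. There is an algorithm that takes a measurable $g:\cW\to[0,1]$, a slope bound $M_g$ and the target sample, and returns $\hh_g:\cX\to[0,1]$ such that, for every target distribution,
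\begin{equation}\label{eq:stage}
\E(\hh_g(X)-g(W))^2\le a(g)+C\,\frac Dn\log^\kappa\Big(e+\frac{n\,a(g)}D\Big).
\end{equation}
The expectation is over the sample and an independent pair $(X,W)\sim\cT$.

Suppose also that Assumption~\ref{asmp:shift} holds and that every $g\in\cG$ is $M$-Lipschitz. Let $\hg$ minimize $\hat R^{Y,\rho}_\cS$ over $\cG$ to within $1/m$, and let $\hh=\hh_{\hg}$ with $M_{\hg}\equiv M$. Then
\begin{align}
\sqrt{\E R_\cT(\hh)}
&\le\sqrt{A_Y+C\sqrt{\frac{Vd}m}}+\sqrt{M^2A_W+C\,\frac Dn\log^\kappa\Big(e+\frac{nM^2A_W}D\Big)}\label{eq:fine}\\
&\le\sqrt{A_Y}+M\sqrt{A_W}+C\left(\sqrt{\frac{Vd}m}+\frac Dn\right)^{1/2}.\label{eq:clean}
\end{align}
\end{thmprop}

\begin{proofsketch}
Fix a block and, in case (E), a Gaussian direction. We give each training point an exponentially distributed tolerance, and condition on the event that some $f\in\cF$ meets all the tolerances. The problem is now realizable, so a majority of three consistent hypotheses makes $O(d_j)$ leave-one-out errors. The rest of the leave-one-out loss is bounded by the logarithmic derivative of the probability of the conditioning event, taken with respect to the rate of the tolerances. Averaging over the rate integrates this derivative.

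Summing over blocks and averaging over directions gives a score $\Psi(x,w)$ that is small at the true $W$. Any two majorities of three intersect, which yields $|g(w)-g(w')|\le\Psi(x,w)+\Psi(x,w')$. Hence the intervals $g(w)\pm\Psi(x,w)$, $w\in\cW$, have a common point, and we predict that point. The full proof is in Appendix~\ref{app:main}.
\end{proofsketch}

The algorithm does not need to know $a(g)$. Equations~\ref{eq:split} and \ref{eq:stage} apply to any label model fitted on the source sample that has a slope bound, whether or not it is Lipschitz. Table~\ref{tab:rates} compares the remainder with earlier ones.

\begin{table}[t]
\centering
\caption{Order of the target-sample remainder for $\cW\subseteq\bbR^{d_W}$, coordinatewise pseudo-dimension $d'$, $M^2B\ge1$ and $a=M^2A_W$. The second row applies an optimal scalar regression method to each coordinate and then composes with $g$.}
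\label{tab:rates}
\begin{tabular}{llc}
\toprule
Guarantee & Remainder & Unbounded $W$\\
\midrule
\citet{breitholtz2023} & $d_WBM^2\sqrt{d'\log(en/d')/n}$ & \\
From \citet{rakhlin2017} & $d_WBM^2\,d'\log(en/d')/n$ & \\
\midrule
Proposition~\ref{prop:main}, same hypotheses & $(d_Wd'/n)\log\big(e+na/(d_Wd')\big)$ & \checkmark\\
Proposition~\ref{prop:main}, linear output layer & $(d'/n)\log^2(e+na/d')$ & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Matching Lower Bounds}
\label{sec:lower}

The next result covers all learners, including randomized ones that know $\cF$, $\cG$ and $\rho$ and see source inputs.

\begin{thmprop}\label{prop:lower}
Fix integers $d,d_1,\dots,d_k\ge1$ and put $D=\sum_jd_j$. Let $M>0$, $V\ge2$, $m\ge Vd$, $n\ge D$ and $a\in[0,1/10]$. There are a finite set $\cW\subset\bbR^k$, a class $\cF$ satisfying both \textup{(M)} and \textup{(E)} with the coordinates as blocks, and an $M$-Lipschitz class $\cG$ of pseudo-dimension at most $d$, with the following property. For every learner $\hh$, there are domains satisfying Assumption~\ref{asmp:shift}, with $A_Y=0$ and $M^2A_W=a$, such that
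\[
\E R_\cT(\hh)\ge a+c\left(\sqrt{\frac{Vd}m}+\frac Dn\log\Big(e+\frac{na}D\Big)\right).
\]
In these domains $Y$ is a function of $W$, and if $a=0$ then $W$ is a function of $X$. If the term $\sqrt{Vd/m}$ is omitted, $\cG$ can be taken to be a single function.
\end{thmprop}

\begin{proofsketch}
We hide $d$ labels at values of $W$ that are rare in the source. For $a<D/n$, we hide $D$ bits of the PI at rare target inputs. For larger $a$, we hide one noiseless input in each of $D$ groups of noisy inputs and apply Fano's inequality. The full proof is in Appendix~\ref{app:lower}.
\end{proofsketch}

In this range of parameters, the well-specified minimax risk is therefore of order $\sqrt{Vd/m}+D/n$, in the worst case over classes satisfying (M) or (E). Under the hypotheses of Equation~\ref{eq:old} it is of order $\sqrt{Vd/m}+d_Wd'/n$. So the factor $d_W$ cannot be removed if only the coordinates of $\cF$ are controlled. In case (M), the remainder in Equation~\ref{eq:stage} is optimal for each $a\le1/10$, including its logarithm.

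The leading terms of Equation~\ref{eq:clean} cannot be lowered either. Take $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta\le1/2$. Let $\cS=\cT$, let $X$ be constant, and let $(W,Y)=(\pm\alpha/M,\ 1/2\pm(\alpha+\beta))$ with one common fair sign. On $\cW=\{0,\pm\alpha/M\}$, take $\cF=\{0\}$ and $\cG=\{w\mapsto1/2+Mw\}$. Every predictor has risk at least $(\alpha+\beta)^2=(M\sqrt{A_W}+\sqrt{A_Y})^2$.

One might try to avoid modeling $W$ by regressing the pseudo-labels $g(\tilde w_i)$ on $\tilde x_i$. This can fail even when the pseudo-labels are the true labels.

\begin{thmprop}\label{prop:separation}
For every $n$, there are a class $\cF$ satisfying \textup{(E)} with $D=1$, a $1$-Lipschitz function $g$, and a family of problems with $Y=g(W)$ and $A_W=0$, with the following property. Every learner that sees only $n$ target pairs $(X,Y)$ has expected risk at least $1/8$ on some problem in the family. The predictor $\hh_g$, which sees $n$ target pairs $(X,W)$, has expected risk at most $C/n$ on all of them.
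\end{thmprop}

\begin{proof}
Let $X$ be uniform on $\{1,\dots,2n\}$. Take orthonormal vectors $e_x$ and $e'_\sigma$, indexed by inputs $x$ and by $\sigma\in\{0,1\}^{2n}$. Put $f_\sigma(x)=e_x+e'_\sigma$, let $\cW$ be the set of these points, and define $g(e_x+e'_\sigma)=\sigma_x$. Distinct points of $\cW$ are at least $\sqrt2$ apart, so $g$ is $1$-Lipschitz. For each $v$, the functions $\langle v,f_\sigma\rangle$ differ by constants, so they have pseudo-dimension at most one.

In problem $\sigma$, let $W=f_\sigma(X)$ and $Y=\sigma_X$. The upper bound is Equation~\ref{eq:stage}. For the lower bound, draw $\sigma$ uniformly. At least half of the inputs are absent from the sample, and their labels are fair coins given the observed pairs $(X,Y)$. The expected loss on each of them is at least $1/4$.
\end{proof}

\citet{breitholtz2023} observed that DALUPI sometimes beats a model trained on target labels. Proposition~\ref{prop:separation} shows that the gap in sample complexity can be arbitrarily large.

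\section{Consequences for Classification With Privileged Information}

\subsection{Attribute Vectors as PI}
Let $\cW=\{0,1\}^{d_W}$. Every $g:\cW\to[0,1]$ is $1$-Lipschitz. Suppose that attribute $j$ is predicted by a binary class of VC dimension $d_j$, so that case (M) holds. Then $A_W$ is the smallest expected number of wrong attributes. Proposition~\ref{prop:main} predicts $g(W)$ with squared error at most $A_W+C(D/n)\log(e+nA_W/D)$.

\subsection{Images as PI}
Suppose that $W$ is a patch or a mask, predicted by a network with a linear output layer. Case (E) holds with $D=d'$, the pseudo-dimension of the same network with one output. For a fixed hidden architecture, the remainder does not depend on the number of pixels in $W$. A model that predicts a box and crops the input need not satisfy (E) with a small $D$. It falls under (M) with $k=1$ whenever its loss class has finite pseudo-dimension.

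\subsection{Hard Decisions Based on PI}
Let $g:\cW\to\{0,1\}$, and let $\mu(w)$ be the distance from $w$ to the other class. If $\mu(w)>0$ for all $w\in\cW$, then $M_g=1/\mu$ is a slope bound. In case (M) with $k=1$,
\[
a(g)=\inf_{f\in\cF}\E_\cT\min\{1,\ \dist(f(X),W)^2/\mu(W)^2\}.
\]
This can be small even when $\inf_w\mu(w)=0$, in which case $g$ is not Lipschitz and Equation~\ref{eq:old} does not apply.

\section{Related Work}

Learning with PI goes back to \citet{vapnik2009}. \citet{xie2021} and \citet{koh2020} analyze prediction with auxiliary variables in linear models. \citet{yamane2021} study separate samples of $(X,W)$ and $(W,Y)$ without domain shift, and \citet{xia2024} study a related semi-supervised problem. Both fit a predictor to pseudo-labels, and their bounds depend on the complexity of a class of maps from $X$ to $Y$. If that class is small and well specified, their methods are consistent even when $W$ is noisy given $X$, whereas our benchmark includes the term $a(g)$. Our bounds need no such class, and Proposition~\ref{prop:separation} shows that they cannot be obtained from pseudo-labels alone.

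The exponent $3/8$ in Equation~\ref{eq:old} comes from \citet{cortes2010}. Our source term follows from a classical maximal inequality \citep{vdvw1996} and from truncating the weights, as in \citet{ma2023}. We claim no novelty for it.

For bounded scalar regression with VC-type classes, \citet{rakhlin2017} obtained the worst-case excess risk $d\log(en/d)/n$. Our lower bound adapts their sparse-class example to a region of small mass, and combines it with the rare-point argument of \citet{ehrenfeucht1989}. For vector outputs, \citet{maurer2016} and \citet{reeve2020} give contraction inequalities in terms of complexities that involve all output coordinates. \citet{raman2024} characterize learnability coordinate by coordinate, with bounds that grow with the number of outputs. Dimension-free rates are known for vector-valued kernel regression \citep{caponnetto2007}. Composing an excess squared-error bound for $W$ with $g$ multiplies it by $M^2$. Proposition~\ref{prop:main} avoids this step.

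Leave-one-out analysis without logarithmic factors originates with \citet{haussler1994}. \citet{mathiasen2026} obtained the optimal bound for binary classification at every level of the best risk. \citet{qian2026} and \citet{gao2026} prove leave-one-out oracle inequalities for bounded losses and finite classes. \citet{zou2026} treats partial concept classes, and also bounds a leave-one-out loss by integrating along a parameter. Our Lemma~\ref{lem:loo} concerns squared loss and infinite classes, with a remainder that is logarithmic in the best loss. It uses the realizable learner of \citet{adenali2024} as a subroutine.

Several other devices are borrowed. Passing from scalars to vectors by Gaussian averaging goes back to \citet{mz1939}. Integrating relative deviations over thresholds is due to Vapnik; see \citet{cortes2019}. Our final prediction uses the extension formula of \citet{mcshane1934}. Pointwise slopes were used in learning theory by \citet{ashlagi2021}.

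\section{Discussion}

We have determined the minimax rate for the two-stage DALUPI problem of \citet{breitholtz2023}. The scale of the PI and the slope of the label model matter only through the approximation error. The dimension of the PI matters when its coordinates are modeled separately, but not when they share a representation followed by a linear layer.

The results have limits. In case (E), the remainder in Equation~\ref{eq:stage} exceeds the lower bound by a factor $\log(e+na/D)$. We do not know whether this factor is needed; it does not affect Equation~\ref{eq:clean}. Squaring Equation~\ref{eq:fine} produces a cross term between the source estimation error and $M^2A_W$, which our lower bound does not capture. Proposition~\ref{prop:main} holds in expectation, and we make no claim that its algorithm is computationally efficient. Proposition~\ref{prop:uniform}, in contrast, holds with high probability for ordinary training. Finally, like Equation~\ref{eq:old}, our source stage uses a known density ratio.

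\appendix

\section{Two Preliminary Lemmas}

\begin{thmlem}[Source stage]\label{lem:source}
Under Assumption~\ref{asmp:shift},
\[
\E\sup_{g\in\cG}|R^Y_\cT(g)-\hat R^{Y,\rho}_\cS(g)|\le C\sqrt{Vd/m}.
\]
With probability at least $1-\delta/2$, every $g\in\cG$ satisfies $R^Y_\cT(g)\le\hat R^{Y,\rho}_\cS(g)+C\epsilon_\cS$.
\end{thmlem}

\begin{proof}
Write $P$ and $P_m$ for the source distribution and its empirical measure, and $\mathcal N$ for covering numbers. We use two results of \citet[Theorems~2.6.7 and 2.14.1]{vdvw1996}. First, $\mathcal N(\epsilon,\cG,L_2(Q))\le(C/\epsilon)^{Cd}$ for every probability measure $Q$ and $\epsilon\in(0,1)$. Second, a countable class $\Phi$ with envelope $\omega$ satisfies
\[
\E\sup_{\phi\in\Phi}|(P-P_m)\phi|\le\frac{C\|\omega\|_{L_2(P)}}{\sqrt m}\ \sup_Q\int_0^1\sqrt{1+\log\mathcal N(\epsilon\|\omega\|_{L_2(Q)},\Phi,L_2(Q))}\,d\epsilon,
\]
where $Q$ ranges over finitely supported probability measures with $\|\omega\|_{L_2(Q)}>0$.

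For a weight $0\le\omega\le\rho$, take $\Phi_\omega=\{\omega(w)(g(w)-y)^2:g\in\cG\}$. An $\epsilon/2$-cover of $\cG$ under the probability measure proportional to $\omega^2\,dQ$ gives an $\epsilon\|\omega\|_{L_2(Q)}$-cover of $\Phi_\omega$. Hence $\E\sup_{\Phi_\omega}|(P-P_m)\phi|\le C\sqrt{Vd/m}$. Since $R^Y_\cT(g)=\E_\cS[\rho(W)(g(W)-Y)^2]$, the choice $\omega=\rho$ proves the first claim.

For the second claim, put $u=\log(2/\delta)$, $b=\sqrt{Vm/u}$ and $\omega=\min\{\rho,b\}$. Consider functions with values in $[0,b]$ and second moments at most $V$. By the inequality of \citet{bousquet2002}, $H=\sup_\phi(P-P_m)\phi$ satisfies
\[
H\le2\E H+\sqrt{2Vu/m}+4bu/(3m)
\]
with probability at least $1-e^{-u}$. For $\Phi_\omega$, the right side is at most $C\epsilon_\cS$. Replacing $\rho$ by $\omega$ does not increase the empirical risk. It decreases the population risk by at most $\E_\cS(\rho-b)_+\le V/b\le\epsilon_\cS$.
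\end{proof}

We treat the two cases of Assumption~\ref{asmp:complexity} together, using a random pseudometric $\Delta_{j,\gamma}$ for each block.
\begin{itemize}
\item In case (M), $\gamma$ plays no role. Put $\Delta_{j,\gamma}=\dist_j$ and $\zeta=1$.
\item In case (E), $\gamma$ is a standard Gaussian vector in $\cW_j$. Put $\Delta_{j,\gamma}(w,w')=|\langle\gamma,w_j-w'_j\rangle|$, and let $\zeta$ be the absolute value of a standard normal variable.
\end{itemize}
In both cases $\E\zeta^2=1$, and for fixed $w,w'$ the variable $\Delta_{j,\gamma}(w,w')$ has the law of $\zeta\dist_j(w,w')$.

\begin{thmlem}\label{lem:sketch}
If a class of real functions $u$ on $\cX$ has pseudo-dimension at most $v\ge1$, then the functions $(x,b)\mapsto|u(x)-b|$ have pseudo-dimension at most $10v$. Consequently, for every $j$ and $\gamma$, the class $\{(x,w)\mapsto\Delta_{j,\gamma}(f(x),w):f\in\cF\}$ has pseudo-dimension at most $10d_j$.
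\end{thmlem}

\begin{proof}
The event $|u(x)-b|>r$ is determined by the events $u(x)>b+r$ and $u(x)\ge b-r$. By Sauer's lemma, at most $(10e)^{2v}<2^{10v}$ patterns occur on $10v$ triples $(x,b,r)$. This proves the first claim, and the second in case (E). In case (M), the second claim holds by assumption.
\end{proof}

\section{Proof of Proposition~\ref{prop:uniform}}
\label{app:uniform}

We use the relative deviation inequality of Vapnik and Chervonenkis, as proved in \citet{cortes2019}. Let $P_n$ be the empirical measure of $n$ draws from $P$. If a class of events has at most $S$ patterns on any $2n$ points, then
\begin{equation}\label{eq:relative}
\bbP\Big(\sup_{A:P(A)>0}\frac{P(A)-P_n(A)}{\sqrt{P(A)}}>\epsilon\Big)\le4Se^{-n\epsilon^2/4}.
\end{equation}

\paragraph{An averaged deviation.}
For a block $j$, a direction $\gamma$ and $t>0$, let $p_f$ and $\hat p_f$ be the target probability and the empirical probability of the event $\{M\Delta_{j,\gamma}(f(X),W)>t\}$. Put
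\[
U_{j,\gamma,t}=\sup_{f\in\cF}\big(\sqrt{p_f}-\sqrt{\hat p_f}\big)_+,\qquad
\Gamma_j=\int_0^\infty e^{-t}\,\E_\gamma U_{j,\gamma,t}^2\,dt,\qquad \Gamma=\sum_j\Gamma_j .
\]
By Lemma~\ref{lem:sketch} and Sauer's lemma, these events have at most $S_j$ patterns on $2n$ points, where $\log(4S_j)\le Cd_j\log(e+n/d_j)$.

For $p>\hat p$ we have $\sqrt p-\sqrt{\hat p}\le(p-\hat p)/\sqrt p$. So, by Equation~\ref{eq:relative}, the variable
\[
\xi_{j,\gamma,t}=\big(nU_{j,\gamma,t}^2/4-\log(4S_j)\big)_+
\]
satisfies $\bbP(\xi_{j,\gamma,t}>s)\le e^{-s}$ for $s\ge0$. Thus $\E e^{\xi_{j,\gamma,t}/2}\le2$.

Let $\bar\xi$ be the average of $\xi_{j,\gamma,t}$ over uniform $j$, over $\gamma$, and over $t$ with density $e^{-t}$. Jensen's inequality gives $\E e^{\bar\xi/2}\le2$. Hence $\bar\xi\le2\log(4/\delta)$ with probability at least $1-\delta/2$. On that event,
\[
\Gamma\le\frac4n\Big(\sum_j\log(4S_j)+k\bar\xi\Big)\le C\epsilon_\cT .
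\]

\paragraph{From events to truncated distances.}
Fix any $f\in\cF$ and any $j$. Put $r_j=\min\{1,M\dist_j(f(X),W)\}$ and $R_j=\E_\cT r_j^2$. Define
\[
q_{\gamma,t}=\bbP_\cT\left(\frac{M\Delta_{j,\gamma}(f(X),W)}{\max\{1,M\dist_j(f(X),W)\}}>t\right)\le p_f .
\]
For fixed $(X,W)$ and random $\gamma$, the ratio inside has the law of $r_j\zeta$.

We have $\sqrt{q_{\gamma,t}}\le\sqrt{\hat p_f}+U_{j,\gamma,t}$, and therefore
\[
q_{\gamma,t}\le\hat p_f+2U_{j,\gamma,t}\sqrt{q_{\gamma,t}} .
\]
Indeed, this is immediate if $\sqrt q\le U$, and otherwise it follows from $\hat p_f\ge(\sqrt q-U)^2$. Multiply by $2t$, integrate over $t$ and $\gamma$, and apply the Cauchy--Schwarz inequality:
\[
R_j\le\frac{M^2}n\sum_{i=1}^n\dist_j(f(\tilde x_i),\tilde w_i)^2+4\sqrt{\Gamma_j}\left(\int_0^\infty t^2e^t\,\E_\gamma q_{\gamma,t}\,dt\right)^{1/2}.
\]
The last integral equals $\E\int_0^{r_j\zeta}t^2e^t\,dt$. Since $r_j\le1$, it is at most $\E[r_j^3]\,\E[\zeta^3e^\zeta]\le CR_j$.

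Sum over $j$ and put $R=\sum_jR_j$. The Cauchy--Schwarz inequality gives $R\le M^2\hat R^W_\cT(f)+C\sqrt{\Gamma R}$, so
\[
\sqrt R\le M\sqrt{\hat R^W_\cT(f)}+C\sqrt\Gamma .
\]

\paragraph{Conclusion.}
Every $g\in\cG$ satisfies
\[
(g(f(X))-g(W))^2\le\min\{1,M^2\dist(f(X),W)^2\}\le\sum_jr_j^2 .
\]
The second term of Equation~\ref{eq:split} is thus at most $\sqrt R$. Lemma~\ref{lem:source} bounds the first term, and a union bound over the two events finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

We use two published results.

\emph{Majority of three} \citep[the in-expectation theorem]{adenali2024}. Take a binary class of VC dimension at most $v$, a distribution, a target concept in the class, and any fixed rule that returns a consistent member of the class. Run the rule on three independent samples of size $N$. The majority vote of the three outputs has expected error at most $Cv/N$.

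\emph{Progressive mixture} \citep{juditsky2008,audibert2009}. Take countably many predictors $h_l$ with values in $[0,1]$, prior weights $\pi_l$, and $N\ge0$ i.i.d.\ examples with labels in $[0,1]$. The progressive mixture rule returns a $[0,1]$-valued predictor whose expected squared-loss risk is at most $\inf_l\{\operatorname{risk}(h_l)+2\log(1/\pi_l)/(N+1)\}$.

\subsection{A Leave-one-out Bound for Feasible Constraints}

Let $\{C_f:f\in\cF\}$ be a family of sets of VC dimension at most $v$, where $v\ge1$. Fix an enumeration of $\cF$. Call a finite sequence of points \emph{feasible} if some $C_f$ contains all of them.

For $N\ge2$, the randomized rule $\mathsf B$ acts on a feasible sequence of length $N-1$ as follows. It draws three independent lists of $N$ entries each, uniformly with replacement. It returns $(f^1,f^2,f^3)$, where $f^l$ is the first $f$ for which $C_f$ contains list $l$. We say that this triple \emph{misses} a point if at most one of $C_{f^1},C_{f^2},C_{f^3}$ contains it.

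\begin{thmlem}\label{lem:feasible}
There is a universal constant $C_0$ such that every feasible sequence $\omega=(\omega_1,\dots,\omega_N)$ satisfies
\[
\sum_{i=1}^N\bbP\big(\mathsf B(\omega_{-i})\text{ misses }\omega_i\big)\le C_0v,
\]
where $\omega_{-i}$ omits the $i$th entry.
\end{thmlem}

\begin{proof}
Form a triple in the same way, but draw the $3N$ indices from all of $\{1,\dots,N\}$. Restrict the class to the points of $\omega$, with their empirical distribution. By feasibility, the restricted class contains the all-ones concept. The majority-of-three theorem gives $\sum_i\bbP(\text{the triple misses }\omega_i)\le Cv$.

Index $i$ is never drawn with probability $(1-1/N)^{3N}\ge1/64$. Given that event, the triple has the law of $\mathsf B(\omega_{-i})$. So $C_0=64C$ works.
\end{proof}

\subsection{Random Tolerances}

\begin{thmlem}\label{lem:loo}
Let $s_f$, $f\in\cF$, be measurable functions of a variable $z$, with values in $[0,1]$. Suppose that the sets $C_f=\{(z,\lambda):s_f(z)^2\le\lambda\}$, where $\lambda\ge0$, have VC dimension at most $v$. For every $K\ge2$ and $N\ge2$, there is a rule that maps $z_1,\dots,z_{N-1}$ to a distribution $\Pi$ on $\cF^3$ with the following property. Put
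\[
\psi(z)=\E_{(f^1,f^2,f^3)\sim\Pi}\med\{s_{f^1}(z),s_{f^2}(z),s_{f^3}(z)\}.
\]
If $z_1,\dots,z_N$ are i.i.d., then
\[
\E\psi(z_N)^2\le\frac K{K-1}\left(\inf_{f\in\cF}\E s_f(z_N)^2+\frac{8C_0v\log K}N\right).
\]
\end{thmlem}

\begin{proof}
\emph{The rule.} Draw $\eta$ uniformly from $[1/(4K),1/4]$. Given $\eta$, draw independent exponential variables $\lambda_1,\dots,\lambda_{N-1}$ of rate $\eta$, conditioned on the sequence $(z_i,\lambda_i)_{i<N}$ being feasible. This event has positive probability because $s_f\le1$. Apply $\mathsf B$ to the sequence, and let $\Pi$ be the law of the output.

Fix $z_1,\dots,z_N$, and let $\psi_{-i}$ be the function obtained from all points except $z_i$. We show that, for every $f\in\cF$,
\begin{equation}\label{eq:loo}
\sum_{i=1}^N\psi_{-i}(z_i)^2\le\frac K{K-1}\left(\sum_{i=1}^Ns_f(z_i)^2+8C_0v\log K\right).
\end{equation}
The lemma follows by taking expectations and dividing by $N$.

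\emph{Step 1: the probability of feasibility.} Let $\lambda_1,\dots,\lambda_N$ be independent exponential variables with rates $\eta_1,\dots,\eta_N$. Let $\cE$ be the event that $(z_l,\lambda_l)_{l\le N}$ is feasible, and let $Z(\eta_1,\dots,\eta_N)=\bbP(\cE)$. The function $Z$ is positive. It is smooth on $(0,\infty)^N$, because it is $\prod_l\eta_l$ times the Laplace transform of an indicator. Writing $Z(\eta)=Z(\eta,\dots,\eta)$, we have for every $f$
\begin{equation}\label{eq:Z}
\exp\Big(-\eta\sum_is_f(z_i)^2\Big)\le Z(\eta)\le1 .
\end{equation}

Let $\cE_i$ be the event that the sequence without its $i$th entry is feasible. On $\cE_i$, define
\[
\sigma_i=\inf\{s_f(z_i):\ f\in\cF,\ s_f(z_l)^2\le\lambda_l\text{ for all }l\ne i\}.
\]
Neither $\cE_i$ nor $\sigma_i$ depends on $\lambda_i$, and $\cE=\cE_i\cap\{\lambda_i>\sigma_i^2\}$ up to a null set. Hence $Z=\E[\mathbf 1_{\cE_i}e^{-\eta_i\sigma_i^2}]$.

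Now set all rates equal to some $\eta\le1/4$. Let $\E_i$ denote expectation over $\lambda_{-i}$ given $\cE_i$, and over the randomness of $\mathsf B$ applied to the sequence without entry $i$. Differentiating gives
\begin{equation}\label{eq:b}
b_i:=-\frac{\partial\log Z}{\partial\eta_i}(\eta,\dots,\eta)=\frac{\E_i[\sigma_i^2e^{-\eta\sigma_i^2}]}{\E_i[e^{-\eta\sigma_i^2}]},
\qquad\sum_ib_i=-\frac{d}{d\eta}\log Z(\eta).
\end{equation}

\emph{Step 2: misses.} Let $\hat s_i$ be the median of the three values $s_{f^l}(z_i)$ for the triple obtained without entry $i$. Put $t_i=\max\{\hat s_i,\sigma_i\}$. The triple misses $(z_i,\lambda_i)$ exactly when $\lambda_i<\hat s_i^2$. Let $\nu_i$ be the probability of this event given $\cE$. Lemma~\ref{lem:feasible} applies to every outcome in $\cE$, so $\sum_i\nu_i\le C_0v$. Integrating out $\lambda_i$, and using $0\le\sigma_i\le t_i\le1$, gives
\begin{equation}\label{eq:miss}
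\nu_i=\frac{\E_i[e^{-\eta\sigma_i^2}-e^{-\eta t_i^2}]}{\E_i[e^{-\eta\sigma_i^2}]}\ge\eta e^{-\eta}\,\frac{\E_i[t_i^2-\sigma_i^2]}{\E_i[e^{-\eta\sigma_i^2}]}.
\end{equation}

\emph{Step 3: removing the exponential weight.} Put $\theta=\E_it_i\in[0,1]$ and $\phi(s)=(s^2-\theta^2)e^{-\eta s^2}$. The function $s\mapsto(s+\theta)e^{-\eta s^2}$ has derivative $(1-2\eta s(s+\theta))e^{-\eta s^2}$. This is nonnegative on $[0,1]$ because $\eta\le1/4$. Therefore
\[
\phi(s)\ge2\theta e^{-\eta\theta^2}(s-\theta)\quad\text{for }s\in[0,1],\qquad\text{and so}\qquad\E_i\phi(t_i)\ge0 .
\]
As a function of $s^2\in[0,1]$, $\phi$ has derivative $(1-\eta(s^2-\theta^2))e^{-\eta s^2}\le1+\eta$. Thus
\[
(\theta^2-b_i)\,\E_i[e^{-\eta\sigma_i^2}]=-\E_i\phi(\sigma_i)\le\E_i[\phi(t_i)-\phi(\sigma_i)]\le(1+\eta)\,\E_i[t_i^2-\sigma_i^2].
\]
We have $(1+\eta)e^\eta\le2$ and $0\le\hat s_i\le t_i$. Equation~\ref{eq:miss} now yields
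\[
(\E_i\hat s_i)^2\le\theta^2\le b_i+2\nu_i/\eta .
\]

\emph{Step 4: averaging over the rate.} Sum over $i$ and use Equation~\ref{eq:b}:
\[
\sum_i(\E_i\hat s_i)^2\le-\frac d{d\eta}\log Z(\eta)+\frac{2C_0v}\eta .
\]
By Equation~\ref{eq:Z}, the integral of the right side over $[1/(4K),1/4]$ is at most
\[
\frac14\sum_is_f(z_i)^2+2C_0v\log K .
\]
The interval has length $(K-1)/(4K)$, and $\psi_{-i}(z_i)$ is the average of $\E_i\hat s_i$ over it. Jensen's inequality gives Equation~\ref{eq:loo}.
\end{proof}

\subsection{From Scores to a Label}

Split the target sample into parts of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Fix $K\in\{2,4,8,\dots\}$. Put $T=1$ in case (M) and $T^2=2\log(2K)$ in case (E).

In case (E), $\E(\zeta^2-T^2)_+\le\int_{T^2}^\infty e^{-u/2}\,du=1/K$. In case (M), this expectation is zero. So in both cases, for all $r\ge0$,
\begin{equation}\label{eq:trunc}
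\Big(1-\frac1K\Big)\min\{1,r^2\}\le\E\min\{T^2,r^2\zeta^2\}\le\min\{T^2,r^2\}.
\end{equation}
The left inequality uses $\min\{T^2,r^2\zeta^2\}\ge\min\{1,r^2\}\min\{T^2,\zeta^2\}$. The right one is Jensen's inequality.

For each $j$ and $\gamma$, consider
\[
s_f(x,w)=\min\{1,\ M_g(w)\Delta_{j,\gamma}(f(x),w)/T\}.
\]
If $\lambda\ge1$ or $M_g(w)=0$, the condition $s_f(x,w)^2\le\lambda$ holds for all $f$. Otherwise it says that $\Delta_{j,\gamma}(f(x),w)\le T\sqrt\lambda/M_g(w)$. By Lemma~\ref{lem:sketch}, we may therefore apply Lemma~\ref{lem:loo} with $v=10d_j$ and $N=n_1+1$ to the first part of the sample. Call the resulting function $\psi_{j,\gamma}$, and define
\[
\Psi(x,w)=\Big(\frac K{K-1}\,T^2\sum_j\E_\gamma\psi_{j,\gamma}(x,w)^2\Big)^{1/2},\qquad
h_K(x)=\min\Big\{1,\ \inf_{w\in\cW}\big[g(w)+\Psi(x,w)\big]\Big\}.
\]
By bounded convergence, the bracket is continuous in the triple $(w,g(w),M_g(w))$. These triples form a separable metric space. The infimum may thus be restricted to a fixed countable set, and $h_K$ is measurable.

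We claim that, for all $x,w,w'$,
\begin{equation}\label{eq:pair}
|g(w)-g(w')|\le\Psi(x,w)+\Psi(x,w').
\end{equation}
Put $\ell=\min\{M_g(w),M_g(w')\}$. Applying the slope bound at both points gives $|g(w)-g(w')|\le\min\{1,\ell\dist(w,w')\}$.

In any triple of hypotheses, at least two members have $s_f(x,w)$ at most the median at $(x,w)$. The same is true at $(x,w')$, so some member $f$ has both properties. For that member, the triangle inequality gives
\[
Ts_f(x,w)+Ts_f(x,w')\ge\min\{T,\ell\Delta_{j,\gamma}(w,w')\}.
\]
The same lower bound holds for $T$ times the sum of the two medians, and hence for $T\psi_{j,\gamma}(x,w)+T\psi_{j,\gamma}(x,w')$. By Minkowski's inequality and Equation~\ref{eq:trunc},
\begin{align*}
(\Psi(x,w)+\Psi(x,w'))^2&\ge\frac K{K-1}\sum_j\E_\gamma\min\{T^2,\ell^2\Delta_{j,\gamma}(w,w')^2\}\\
&\ge\sum_j\min\{1,\ell^2\dist_j(w,w')^2\}\ \ge\ \min\{1,\ell^2\dist(w,w')^2\}.
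\end{align*}
This proves Equation~\ref{eq:pair}.

Fix $w\in\cW$. By definition, $h_K(x)\le g(w)+\Psi(x,w)$. By Equation~\ref{eq:pair} and $g(w)\le1$, also $h_K(x)\ge g(w)-\Psi(x,w)$. Thus $|h_K(X)-g(W)|\le\Psi(X,W)$.

Suppose that $T^2\le\tau$. Apply Lemma~\ref{lem:loo} with the same comparator $f$ for all $j$ and $\gamma$, use the right side of Equation~\ref{eq:trunc}, and take the infimum over $f$. This gives
\begin{equation}\label{eq:hK}
\begin{aligned}
\E(h_K(X)-g(W))^2&\le\Big(\frac K{K-1}\Big)^2\Big(a(g)+\frac{80C_0T^2D\log K}{n_1+1}\Big)\\
&\le a(g)+\frac{6a(g)}K+\frac{CT^2D\log K}n ,
\end{aligned}
\end{equation}
where we used $(K/(K-1))^2\le1+6/K$ for $K\ge2$.

\subsection{Choosing the Parameter and Combining the Stages}

Let $\hh_g$ be the progressive mixture of $h_2,h_4,h_8,\dots$, with prior weight $1/K$ on $h_K$. It is trained on the second part of the target sample, with labels $g(\tilde w_i)$. Condition on the first part, apply the mixture guarantee, and take expectations. Since $n_2+1\ge n/2$, we obtain for every $K$
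\[
\E(\hh_g(X)-g(W))^2\le\E(h_K(X)-g(W))^2+\frac{4\log K}n .
\]

If $a(g)\ge1$, Equation~\ref{eq:stage} is trivial. Otherwise put $\Lambda=\log(e+na(g)/D)\ge1$, and let $K$ be the smallest power of two that is at least $e^\Lambda$. Then $K\le2(e+n)\le8n$, so $T^2\le\tau$. Moreover,
\[
a(g)/K\le D/n,\qquad\log K\le2\Lambda,\qquad T^2\le5\Lambda^{\kappa-1}.
\]
Substituting in Equation~\ref{eq:hK} proves Equation~\ref{eq:stage}.

For the second part of the proposition, Lemma~\ref{lem:source} gives $\E R^Y_\cT(\hg)\le A_Y+C\sqrt{Vd/m}$. The optimization error $1/m$ is absorbed because $V\ge1$. The function $\hg$ is independent of the target sample, so Equation~\ref{eq:stage} holds conditionally on it. The right side of that equation increases with $a(g)$, and $a(\hg)\le M^2A_W$. Minkowski's inequality, taken over both samples and the test point, gives Equation~\ref{eq:fine}.

Finally, $\log^2(e+x)\le C(1+\sqrt x)$ for $x\ge0$. Hence, for $a\ge0$,
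\[
a+C\frac Dn\log^\kappa\Big(e+\frac{na}D\Big)\le a+C\sqrt{\frac{aD}n}+C\frac Dn\le\Big(\sqrt a+C\sqrt{\frac Dn}\Big)^2 .
\]
This gives Equation~\ref{eq:clean}. \qed

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

Let $e_1,\dots,e_k$ be the standard basis of $\bbR^k$. Put $u_l=-le_1/M$ for $l=1,\dots,d$, and
\[
\cW=\{0\}\cup\{e_j/M,\ e_j/(2M):j\le k\}\cup\{u_1,\dots,u_d\}.
\]
For $\beta\in\{0,1\}^d$, let $g_\beta(u_l)=\beta_l$, and let $g_\beta(w)=M\|w\|$ at the other points. Each $u_l$ is at distance at least $1/M$ from the rest of $\cW$. So $\cG=\{g_\beta\}$ is $M$-Lipschitz, and it has pseudo-dimension $d$. In both domains, $Y=g_\beta(W)$.

The target inputs lie in two regions, described below. The remaining mass sits on one input with $W=0$. All hidden parameters, including $\beta$, are drawn independently and uniformly. We bound the risk averaged over them from below, one region at a time.

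\paragraph{The first region.}
Put $t=\frac14\sqrt{Vd/m}\le\frac14$. There are $d$ inputs, each of target mass $t/d$, and $W=u_l$ at the $l$th. The source gives mass $1/(4m)$ to each $u_l$.

With probability at least $3/4$, $u_l$ is absent from the source sample. In that case $\beta_l$ is a fair coin given all the data, and the expected loss at the $l$th input is at least $1/4$. The region contributes at least $3t/16=\frac3{64}\sqrt{Vd/m}$.

\paragraph{The second region when $na<D$.}
There are $D$ groups of two inputs, and $d_j$ of the groups are assigned to coordinate $j$. Each input has mass $1/(8n)$. In a group assigned to $j$, a hidden bit selects the input at which $W=e_j/M$. At the other input, $W=0$. Each group is absent from the target sample with probability at least $3/4$. As above, the groups contribute at least $3D/(64n)$.

Add one input of mass $4a$, at which $W$ is $0$ or $e_1/M$ with equal probability. It contributes at least $a$. The region has mass at most $1/4+2/5<3/4$. Since $\log(e+na/D)\le2$, it contributes at least $a+c(D/n)\log(e+na/D)$.

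\paragraph{The second region when $na\ge D$.}
Put $r=na/D\ge1$ and $L=\lceil32r/\log(e+r)\rceil$. Then
\[
24\le L\le\frac{64r}{\log(e+r)},\qquad L\ge\sqrt{e+r},\qquad L\log L\ge16r .
\]
The middle inequality uses $\sqrt{e+r}\,\log(e+r)\le e+r\le4r$, and the last follows from it. Put $p=4aL/(L-1)<3/4$.

There are $D$ groups of $L$ inputs, and $d_j$ of the groups are assigned to coordinate $j$. Each input has mass $p/(DL)$. In a group assigned to $j$, one hidden input $J$ has $W=e_j/M$. At the other inputs, $W$ is $0$ or $e_j/M$ with equal probability. The Bayes risk on the region is $p(1-1/L)/4=a$.

Fix a group and condition on all the other hidden parameters. Compare the law of the data with the law in which $W$ is random at all $L$ inputs of the group. For each $J$, the Kullback--Leibler divergence is $np\log(2)/(DL)$. So the mutual information $I$ between $J$ and the data satisfies
\[
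I\le\frac{np\log2}{DL}\le\frac{3r}L\le\frac3{16}\log L .
\]
Let $\hat J$ maximize $\hh$ over the group. Fano's inequality gives
\[
\bbP(\hat J\ne J)\ge1-\frac{I+\log2}{\log L}\ge\frac12 .
\]
If $\hat J\ne J$, the conditional means of $Y$ at $J$ and $\hat J$ are $1$ and $1/2$. Since $\hh(\hat J)\ge\hh(J)$,
\[
(1-\hh(J))^2+(\hh(\hat J)-1/2)^2\ge1/8 .
\]
Summing over groups, the risk on the region exceeds $a$ by at least
\[
\frac p{16L}\ge\frac a{4L}\ge\frac D{256\,n}\log\Big(e+\frac{na}D\Big).
\]

\paragraph{Checking the assumptions.}
The target marginal of $W$ does not depend on the hidden parameters. Let the source agree with it at the points $e_j/M$, give mass $1/(4m)$ to each $u_l$, and put its remaining mass at $0$. Then $\rho$ reveals no hidden parameter, and the source sample depends only on $\beta$. Since $d/(4m)\le t$, we have $\rho\le1$ away from the points $u_l$. Thus
\[
\E_\cS\rho^2=\E_\cT\rho\le1+4mt^2/d=1+V/4\le V .
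\]
Let each source input be a copy of its $W$, placed in a separate part of $\cX$. Source inputs then carry no further information.

Let $\cF$ consist of the conditional means $x\mapsto\E[W\mid X=x]$ for all values of the hidden parameters. These take values in $\cW$. In both constructions, $M^2A_W=a$ and $A_Y=0$.

The coordinate $f_j$ varies over $\cF$ only on the $d_j$ groups assigned to $j$. At any two inputs of one group, equal or not, it takes at most three pairs of values. A shattered set, for either class in Assumption~\ref{asmp:complexity}, therefore has at most one point in each of these groups and none elsewhere. So (M) and (E) both hold with the given $d_j$.

The contributions of the two regions add up to the claimed bound on average over the hidden parameters, and hence for some value of them. If $a=0$, the only input with random $W$ has mass zero. Deleting the first region and fixing $\beta$ gives the last claim. \qed

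\end{document}
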